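\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assm}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\algo}{\textsc{Quorum}}
\newcommand{\poll}{\textsc{Poll}}
\newcommand{\est}{\textsc{Est}}
\newcommand{\refine}{\textsc{Refine}}

\title{Tight Bounds for Locally Private Tracking of Evolving Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joseph, Roth, Ullman, and Waggoner showed that a population mean can be tracked
over many epochs under local differential privacy if the users fall into large
subgroups whose distributions rarely change. Later protocols improved the
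dependence on the number of changes, but the optimal error has remained unknown.

We determine this error up to constant factors, for long horizons and nearly all
subgroup sizes. With $n$ users, $T$ epochs, $k\ge\log T$ changes, and arbitrary
subgroups, the changes cost $\Theta(\sqrt{k/n}\,\log(T)/\eps)$. This improves the
best known bound by a factor of $\sqrt{\log T}$, and the lower bound holds for fully
interactive protocols. As an application, we show that when every user may change
at $k$ times of their own, the optimal error is instead
$\Theta(\sqrt{k/n}\,\log^{3/2}(T)/\eps)$. This closes the gap left by Ohrimenko,
Wirth, and Wu.
\end{abstract}

\section{Introduction}
Telemetry systems built on differential privacy~\cite{DMNS} query the same devices
day after day~\cite{EPK,DKY}. They work in the \emph{local model}~\cite{KLNRS}, so
each device must make one privacy budget last for the life of the system, with no
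trusted party to say when a fresh report is worthwhile.

Joseph, Roth, Ullman, and Waggoner~\cite{JRUW} showed that the users can make this
decision themselves. In their protocol, \textsc{Thresh}, users vote privately on
whether the published estimate is stale, and so pay mainly for epochs in which
something changes. A second line of work~\cite{EFMRTT,OWW} dispenses with voting
and feeds each user's changes into a binary tree of counters. It needs no
assumption on subgroups and scales better with the number of changes, but its
error includes the depth of the tree.

In this paper we show that neither method is optimal alone. Changes that affect
many users are cheap to detect by voting. Changes that affect few users are
expensive to detect, but a typical user experiences few of them, so they are cheap
to put in a tree. A protocol that balances the two has optimal error, logarithmic
factors included.

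\subsection{Our Results and Techniques}
We use the model of~\cite{JRUW}, recalled in Section~\ref{sec:overview}. There are
$n$ users in unknown subgroups of size at least $L$. In each of $T$ epochs every
user draws $\ell$ bits from their subgroup's distribution, and we must then
estimate the population mean $p^t$. At most $k$ epochs contain a change. For failure
probability $\delta$, write
\[
\Lambda=\ln(100nT/\delta),\qquad \lambda=L/n,\qquad
\rho=\sqrt{k\Lambda/(n\eps^2)}.
\]
The main theorem of~\cite{JRUW} gives error $O(\log T\sqrt{\Lambda/\ell})$ provided
that
\begin{equation}\label{eq:old}
k\lesssim\eps\min\bigl\{L/\sqrt{n\ln(mT/\delta)},\ \log T\sqrt{n/\ell}\bigr\},
\end{equation}
where $m$ is the number of subgroups. The strongest later guarantee that we know
of is the $O(\rho\log T)$ bound of Ohrimenko, Wirth, and Wu~\cite{OWW} for noiseless
bits.

\begin{theorem}[Optimal Error for Bernoulli Means, Informal Version of
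Theorems~\ref{thm:acc} and~\ref{thm:lower}]\label{thm:intro}
There are constants $c,C_*>0$ such that the following holds. Let $\eps\le1$, let
$T\ge n^2$ be sufficiently large, and suppose $\delta=1/T$, $k\ge3$, and
$\rho\le1/\log^2T$. The least worst-case error $\max_t|\tilde p^t-p^t|$ that an
$\eps$-locally private protocol can guarantee with probability $1-\delta$ is, up to
constant factors,
\[
\min\Bigl\{1,\sqrt{\Lambda/\ell}\Bigr\}+
\begin{cases}
\rho\cdot\min\bigl\{\sqrt k,\ \sqrt{\log T},\ \rho/\lambda\bigr\}
 &\text{if }\lambda\le c\rho,\\[3pt]
\min\bigl\{\rho,\ \sqrt{\Lambda/(L\eps^2)}\bigr\}
 &\text{if }C_*\rho\le\lambda\le c.
\end{cases}
\]
\end{theorem}

The second case lasts until $k\approx\eps^2L^2/(n\Lambda)$, the square of the first
limit in~\eqref{eq:old}, and the sampling term loses its factor of $\log T$. Beyond
that point tracking remains possible. Even for $L=1$ the changes cost only
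$\rho\sqrt{\log T}$, and for $k\ge\log T$ this cost is unavoidable. The formal upper
bound holds for all $n,T,k,L,\ell,\delta$ and implies the guarantee of~\cite{JRUW} up
to a constant. The formal lower bounds need a horizon longer than $n\eps^2$ only for
the term $\sqrt{\Lambda/\ell}$.

The main lower bound rests on a dichotomy. Either a protocol learns $\Omega(\log T)$
bits about the time at which a small subgroup changes, which privacy prevents it
from doing often, or it can overlook many such changes placed at different time
scales. The same argument settles the \emph{longitudinal} problem
of~\cite{EFMRTT,OWW}.

\begin{theorem}[Longitudinal Data, Informal Version of Theorem~\ref{thm:long}]
Suppose each user holds one bit that flips at most $k$ times, at times that may differ
between users. Under the hypotheses of Theorem~\ref{thm:intro}, the optimal error is
$\Theta(\rho\log T)$, even with full interaction.
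\end{theorem}

Thus, for $k\ge\log T$, sharing the change times is worth a factor of
$\Theta(\sqrt{\log T})$.

\subsection{Related Work}
The model, the alternation of votes and global updates, and the use of hard caps for
privacy come from~\cite{JRUW}. For longitudinal data, Erlingsson et
al.~\cite{EFMRTT} obtained error linear in $k$ by assigning each user one level of
the binary tree of~\cite{DNPR,CSS}. Ohrimenko et al.~\cite{OWW} reduced this to
$\sqrt k$ by drawing correlated noise in advance. They noted a logarithmic gap to the
$\Omega(\sqrt{k\log(T/k)/n}/\eps)$ lower bound of Zhou et al.~\cite{ZWCFS}. We use
both of these algorithmic ideas, with the noise distribution of Duchi, Jordan, and
Wainwright~\cite{DJW}.

Several other ingredients are also borrowed. Truncating repeated randomized response
to obtain pure privacy appears in~\cite{BNS}. Scanning dyadic windows is standard in
change-point detection (see~\cite{PCV}). Locating a mean coarsely and then privatizing
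a residual is standard under user-level privacy (see~\cite{KBY}, which also studies
sparse means). Our handling of clusters is a heavy--light decomposition~\cite{ST}.

In the central model, Bairaktari, Dahl, and Larsen~\cite{BDL} and Harrison and
Leeman~\cite{HL} recently proved that the binary tree is optimal for continual
counting. Like them, we accumulate error along a path in a tree and argue that an
accurate mechanism would locate a hidden change. Their bounds do not contain the
$\sqrt n$ growth in counting error that the local model imposes, and we work instead
with likelihood ratios of transcripts. The local lower bounds for thresholds
in~\cite{ENU} concern non-interactive protocols. Parts (b) and (c) of
Theorem~\ref{thm:lower} use a known orthogonality method (see~\cite{U,DR}); the new
lower-bound argument is part (a).

\section{Local Differential Privacy}
Users and a center exchange discrete messages, with any amount of interaction within
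an epoch. Protocols are \emph{online}: a message sent in epoch $t$ depends on its
sender's data only through epoch $t$. The center ends epoch $t$ by announcing
$\tilde p^t$, which we regard as part of the transcript.

\begin{definition}[\cite{JRUW}]\label{def:ldp}
A protocol is \emph{$\eps$-locally differentially private} if, for each user and each
behavior of all other parties, replacing that user's entire data sequence changes the
probability of any set of their message sequences by a factor of at most $e^\eps$.
\end{definition}

Throughout, $0<\eps\le1$, $T\ge2$, $1\le k\le T$, and $\log$ has base two. A
\emph{sign} is an element of $\{-1,1\}$.

\section{Overview: The \algo\ Algorithm}\label{sec:overview}
Each epoch has $\ell$ rounds. In each round every user receives an independent bit
whose mean depends only on the round and the user's subgroup. The subgroups and means
are fixed in advance. Let $\hat p_i^t$ be the average of user $i$'s bits in epoch $t$,
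let $\mu_i^t=\E\hat p_i^t$, and let $p^t=\frac1n\sum_i\mu_i^t$. Epoch $t$ is a
\emph{change} if $t=1$ or $\mu_i^t\ne\mu_i^{t-1}$ for some $i$. With high probability
each user knows $\mu_i^t$ to within
\[
\eta=\max\{\sqrt{\Lambda/\ell},\ 1/n\}.
\]
Our basic tool is a \emph{poll}, a private yes/no question in which only ``yes''
answers use up privacy. If each user may say yes $O(k)$ times, one poll detects a set
of users of relative size about $\rho$. \algo\ has two modes, according to whether
every subgroup is that large.

\medskip\noindent\textbf{Small Subgroups.}
The center asks who has just seen a jump. It repeats the question until it is convinced
that someone has, or until it has asked $Q$ times. A jump seen by a fraction $\phi$ of
the users is detected after about $\rho^2/\phi^2$ repetitions, and only those users pay.
The average extra cost is $\phi\min\{Q,\rho^2/\phi^2\}\le\rho\sqrt Q$ per change, so only
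an $O(\rho\sqrt Q)$ fraction of users run out of budget. An undetected jump has
$\phi\lesssim\rho/\sqrt Q$, so all but an $O(\rho\sqrt Q)$ fraction of users have at most
$k/Q$ undetected jumps. A tree tracks these with error $\rho\log T/\sqrt Q$. The two
errors balance at $Q=\log T$.

\medskip\noindent\textbf{Large Subgroups.}
Now one poll detects any unanimous subgroup. The difficulty, identified
in~\cite{JRUW}, is that a borderline change can make a few users vote repeatedly
without causing an update. We have users compare averages over adjacent windows of all
dyadic lengths. Until some window makes their subgroup unanimous, only $O(1)$ windows
per change can attract any of its votes. At an update, the center groups users with
similar histories into clusters. It estimates the weight of each cluster only when
that cluster first splits off, and otherwise collects small residuals.

\section{\algo: The Bernoulli Case}\label{sec:bern}
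\subsection{The \algo\ Algorithm}\label{sec:alg}
Let $C_0,C_1$ be sufficiently large absolute integers, and set
\[
K=C_0k,\qquad \theta=\frac{\eps}{100\sqrt K},\qquad
\gamma=\frac{C_1}{\eps}\sqrt{\frac{K\Lambda}{n}},\qquad C_*=100C_1\sqrt{C_0}.
\]
The protocol is in \emph{large mode} if $\lambda\ge100\gamma=C_*\rho$, and in
\emph{small mode} otherwise. Small mode uses
\[
Q=\min\bigl\{k,\lceil\log T\rceil,\lceil36\gamma^2/\lambda^2\rceil\bigr\},\qquad
k'=\begin{cases}k/Q&\text{if }Q=\lceil\log T\rceil,\\0&\text{otherwise,}\end{cases}
\qquad V=k'+10\eta k.
\]
Each user keeps one copy of \poll\ and two copies of \est, namely $\est_1$ with
capacity $k$ and $\est_2$ with capacity $V$. The copies use independent randomness.
Epoch 1 is always an \emph{update}, without a vote, and $f$ denotes the most recent
update. The center publishes $P^t$, clipped to $[0,1]$, as $\tilde p^t$.

A \emph{dyadic interval} is a set of epochs $(a2^h,(a+1)2^h]$. A \emph{window}
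$W=I\cup I'$ consists of two adjacent dyadic intervals of the same length $w$. Its
\emph{score} on a sequence $x$ is $\sqrt w\,|x(I)-x(I')|/\eta$, where $x(I)$ is the
average of $x$ over $I$.

\begin{algorithm}[H]
\caption{Global Algorithm: \algo, small mode}
\begin{algorithmic}[1]
\STATE Each user publishes a uniform level $h_i\in\{0,\dots,\lfloor\log T\rfloor\}$
\FOR{each epoch $t$}
\STATE User $i$ sets $y_i^t\gets\hat p_i^t$ if $t=1$ or
 $|\hat p_i^t-y_i^{t-1}|>2\eta$, and $y_i^t\gets y_i^{t-1}$ otherwise
\STATE If $t>1$, then for $q=1,\dots,Q$, poll ``is
 $|\hat p_i^t-\hat p_i^{t-1}|>2\eta$?'' Stop and declare an update as soon as the mean
 of these $q$ results exceeds $\gamma/\sqrt q$
\IF{$t$ is an update}
\STATE $P^t\gets\frac1n\sum_i\est_1(y_i^t)$
\ELSE
\STATE User $i$ sets $z_i^t\gets y_i^t-y_i^{t-1}$. From the first time that this would
 make the sum of $|z_i^r|$ over all non-update epochs exceed $V$, they set
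 $z_i^t\gets0$ instead
\STATE Let $2^h$ be the largest power of two dividing $t-f$
\STATE $P^t\gets P^{t-2^h}+\frac{\lfloor\log T\rfloor+1}{n}
 \sum_{i:h_i=h}\est_2\bigl(\sum_{t-2^h<r\le t}z_i^r\bigr)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Global Algorithm: \algo, large mode}
\begin{algorithmic}[1]
\FOR{each epoch $t$}
\STATE If $t>1$, poll ``does a window inside $[f,t]$ ending at $t$ have score above $3$
 on $\hat p_i$?'' Declare an update if the result exceeds $\gamma$
\STATE If $t$ is not an update, $P^t\gets P^{t-1}$
\STATE If $t$ is an update, $P^t\gets\frac1n\sum_i\est_1(\hat p_i^t)$ when
 $k\le1/\lambda$, and $P^t\gets\refine(t)$ when $k>1/\lambda$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Local Subroutine: \poll}
\begin{algorithmic}[1]
\STATE Initially draw independent signs $\sigma_1,\dots,\sigma_K$ of mean $\theta$,
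 and set $j\gets0$
\STATE On each question: if the answer is yes, $j<K$, and
 $|\sigma_1+\dots+\sigma_j|\le10\sqrt K$, increment $j$ and send $\sigma_j$.
 Otherwise send a fresh uniform sign
\STATE The \emph{result} of the poll is the sum of the $n$ users' signs divided by
 $n\theta$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Local Subroutine: \est\ with capacity $v$}
\begin{algorithmic}[1]
\STATE Let $v_0=\min\{v,1\}$ and let $M$ be the least odd integer that is at least
 $v/v_0$
\STATE Initially draw $U$ uniformly from $[0,1)$, and draw $\zeta\in\{-1,1\}^M$ with
 probability $2^{-M}\bigl(1+\frac{\eps}{10}\operatorname{sgn}\sum_j\zeta_j\bigr)$
\STATE On input $u$, add $|u|/v_0$ to $U$. If $\lfloor U\rfloor$ increases and $\zeta$
 has an unused coordinate, send the next such coordinate times $\operatorname{sgn}u$.
 Otherwise send a fresh uniform sign
\STATE The value $\est(u)$ is the sign sent, multiplied by $v_0/\E\zeta_1$
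\end{algorithmic}
\end{algorithm}

\refine\ maintains a partition of the users into \emph{clusters}. Each cluster has a
public description, and users determine privately which one they are in. Each cluster
also carries a \emph{tag}, which is a set of users containing it. Initially there is one
cluster, $[n]$, with tag $[n]$. A \emph{bin} is an interval $[2\eta a,2\eta(a+1))$ with
integer index $0\le a\le1/(2\eta)$. A user for whom a step is undefined answers no and
inputs zero from then on.

\begin{algorithm}[H]
\caption{Global Subroutine: $\refine(t)$}
\begin{algorithmic}[1]
\FOR{each current cluster}
\STATE For each bin, poll ``are you in this cluster, with $\hat p_i^t$ in this bin?''
 Mark the bin if the result exceeds $\lambda/4$
\STATE Link marked bins whose indices differ by at most $2$. Each connected component
 defines a new cluster, consisting of the members whose bin is within $1$ of the
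 component. Its \emph{anchor} is the left endpoint of the component
\STATE Poll membership in each new cluster. The one with the largest result inherits the
 old tag. Every other one, $N$, becomes its own tag, whose parent $N^+$ is the old tag
\STATE A new tag $N$ with result $\hat w$ has \emph{scale}
 $j=\max\{0,\lfloor\log(2\hat w/\lambda)\rfloor\}$. Put $\eps_j=2^{-j/4}\eps/200$. Each
 user sends a fresh sign, of mean $\eps_j$ if $N$ is their first or second tag of scale
 $j$ and of mean $0$ otherwise. Store the sum divided by $n\eps_j$ as $\tilde w_N$
\ENDFOR
\STATE Let $F(N)$ be the anchor of the cluster now tagged $N$, and $F_i$ that of user
 $i$'s cluster
\STATE Return $F([n])+\sum_{N\ne[n]}(F(N)-F(N^+))\tilde w_N
 +\frac{8\eta}{\lambda n}\sum_i\est_1\bigl(\frac{\lambda}{8\eta}(\hat p_i^t-F_i)\bigr)$
\end{algorithmic}
\end{algorithm}

Privacy requires no assumption on the data.

\begin{theorem}\label{thm:priv}
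\algo\ is $\eps$-locally differentially private.
\end{theorem}
\noindent\emph{Proof Sketch}: A user runs at most four independent randomizers. Whatever
its inputs, each one produces every sequence of signs with nearly the uniform
probability. Appendix~\ref{app:priv} has the full proof. $\hfill\Box$

\subsection{Accuracy Guarantee}\label{sec:acc}
Our bounds are tight under the following assumption, which says that the error caused
by changes is at most inverse polylogarithmic.

\begin{assm}\label{assm}
$\rho\le1/\log^2T$.
\end{assm}

\begin{theorem}\label{thm:acc}
With probability at least $1-\delta$, in every epoch $t$ by which at most $k$ changes
have occurred, $|\tilde p^t-p^t|$ is at most an absolute constant times
\[
\begin{cases}
\eta+\rho\min\{\sqrt k,\sqrt{\log T},\rho/\lambda\}
 +\rho\log T\cdot\min\{\sqrt\eta,\eta\sqrt k\}&\text{if }\lambda<C_*\rho,\\[3pt]
\eta+\min\{\rho,\sqrt{\Lambda/(L\eps^2)}\}&\text{if }\lambda\ge C_*\rho.
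\end{cases}
\]
Under Assumption~\ref{assm}, the last term in the first case can be omitted.
\end{theorem}
\noindent\emph{Proof Sketch}: Lemma~\ref{lem:poll} shows that polls raise no false
alarms and detect large sets. In small mode, Lemma~\ref{lem:few} makes the accounting of
Section~\ref{sec:overview} rigorous, allowing for the fact that exhausted users make
later polls longer. Steps of size $O(\eta)$ go into the tree and produce the last term.
In large mode, Lemma~\ref{lem:window} bounds both the drift and the number of votes
between updates, and Lemma~\ref{lem:refine} analyzes \refine. See
Appendix~\ref{app:acc}. $\hfill\Box$

\medskip
We make two remarks. First, $k$ and $L$ are inputs to the protocol, and $L=1$ is always a
valid choice. Second, Theorem~\ref{thm:acc} recovers the guarantee of~\cite{JRUW} without
Assumption~\ref{assm} and without any condition on $L$. Indeed, let
$\alpha_0=\log T\sqrt{\Lambda/\ell}$, which we may assume is at most $1$. The second limit
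in~\eqref{eq:old} says that $\rho\sqrt k=O(\alpha_0)$. Then
$\eta\log T\le\alpha_0+2\rho^2=O(1)$, and every term in the theorem is $O(\alpha_0)$.

\section{Matching Lower Bounds}\label{sec:lower}
Write $\rho_0=\sqrt{k\ln T/(n\eps^2)}\le\rho$.

\begin{theorem}\label{thm:lower}
For every $a\in(0,1)$ there are $c,T_0>0$ such that the following holds. Let $T\ge T_0$,
$3\le k\le T^{1-a}$, $\delta\le1/20$, and $\rho_0\le1/\log^2T$. Suppose an $\eps$-locally
private protocol has $\max_t|\tilde p^t-p^t|\le\alpha$ with probability at least
$1-\delta$ on every instance with at most $k$ changes and subgroups of size at least $L$.
\begin{enumerate}
\item[(a)] If $k/\delta\ge T^a$ and $\lambda\le c\rho_0$, then
 $\alpha\ge c\rho_0\min\{\sqrt k,\sqrt{\log T},\rho_0/\lambda\}$.
\item[(b)] If $\delta\le T^{-a}$ and $\lambda\le c$, then
 $\alpha\ge c\min\{\rho_0,\sqrt{\ln T/(L\eps^2)}\}$.
\item[(c)] If $n\eps^2\le T^{1-a}$, then $\alpha\ge c\min\{1,\sqrt{\ln T/\ell}\}$.
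\end{enumerate}
\end{theorem}
\noindent\emph{Proof Sketch}: For (a), divide time into blocks of length $2^H$, where
$H=\Theta(\log T)$. In most blocks one small subgroup switches on at a random time. By
privacy, the transcript of a typical block reveals only a small fraction of the $H$ bits
of this time. By the chain rule, at most scales the center then cannot tell whether the
switch has happened yet. Lemma~\ref{lem:block} combines many such switches, one per scale,
into a pattern that causes a large error with probability $e^{-O(H)}$. The adversary
inserts these patterns in randomly chosen blocks. See Appendix~\ref{app:lower}.
$\hfill\Box$

\medskip
Theorem~\ref{thm:intro} follows from Theorems~\ref{thm:acc} and~\ref{thm:lower} with
$a=1/2$, because its hypotheses give $k\le n\le\sqrt T$ and $\Lambda=\Theta(\ln T)$. Part
(a) also covers constant $\delta$ when $k\ge T^a$. We do not claim tightness in the
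constant-factor window $c\rho<\lambda<C_*\rho$, for $\lambda>c$, or when $k/\delta$ is
subpolynomial in $T$. The constants in our proofs are very large, and we have not tried to
reduce them.

\section{An Application to Longitudinal Data}\label{sec:long}
In the longitudinal problem each user holds one bit per epoch. The bit starts at $0$ and
flips at most $k$ times, and $p^t$ is the average bit. Theorem 4.1 of~\cite{OWW} gives an
online $\eps$-locally private protocol with error
$O(\log T\sqrt{k\ln(T/\delta)/(n\eps^2)})$ with probability $1-\delta$, whenever the
expression inside the $O(\cdot)$ is at most $1$. For $\delta\ge T^{-O(1)}$, the next
theorem matches it.

\begin{theorem}\label{thm:long}
For every $a\in(0,1)$ there are $c,T_0>0$ such that the following holds. Let $T\ge T_0$,
$2\le k\le T^{1-a}$, $\delta\le\min\{1/20,kT^{-a}\}$, and $\rho_0\le1/\log^2T$. Every
$\eps$-locally private protocol for the longitudinal problem has, on some input, error at
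least $c\sqrt{k\log^3T/(n\eps^2)}$ with probability greater than $\delta$.
\end{theorem}
\noindent\emph{Proof Sketch}: The construction for Theorem~\ref{thm:lower}(a) spreads its
changes over $\Theta(\log T)$ subgroups. Each of these may now change $k$ times. The
parameters are given in Appendix~\ref{app:lower}. $\hfill\Box$

\appendix
\section{Missing Proofs from Section~\ref{sec:alg}}\label{app:priv}
\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Fix a user, their data, and a transcript, which includes the data-independent level $h_i$.
These determine all inputs to \poll, $\est_1$, $\est_2$, and the signs in line 5 of
\refine. The four randomizers are independent, so the probability of the user's signs is a
product of four factors. We compare each factor with the probability that uniform signs
take the same values.

For \poll\ the ratio is $\prod_j(1+\theta\sigma_j)$, taken over the stored signs that were
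used. Their sum has magnitude at most $11\sqrt K$. The logarithm of the ratio therefore has
magnitude at most $11\theta\sqrt K+K\theta^2\le\eps/8$.

For \est, condition on the initial $U$, which fixes the times at which $\zeta$ is used.
Every marginal of $\zeta$ is within a factor $1\pm\eps/10$ of uniform. So the ratio lies in
$[e^{-\eps/8},e^{\eps/8}]$, and this persists after averaging over $U$.

In line 5 of \refine\ at most two signs per scale are biased. The logarithm of the ratio
has magnitude at most $\sum_{j\ge0}3\eps_j\le\eps/8$.

The product is thus within $e^{\pm\eps/2}$ of a quantity that does not depend on the data.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:acc}}\label{app:acc}
Since the protocol is online, we may freeze the distributions just before change $k+1$ and
assume that there are at most $k$ changes in all. We begin with the three sources of
randomness.

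\begin{lemma}\label{lem:data}
With probability at least $1-\delta/4$, every user $i$ and dyadic interval
$I\subseteq[T]$ satisfy $|\hat p_i(I)-\mu_i(I)|\le\eta/\sqrt{|I|}$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, each of the at most $2nT$ pairs fails with probability at most
$2e^{-2\Lambda}$.
\end{proof}

From now on we fix data satisfying Lemma~\ref{lem:data}.

\begin{lemma}\label{lem:est}
For fixed inputs $u_r\in[-1,1]$ with $\sum_r|u_r|\le v$, the subroutine \est\ with capacity
$v$ satisfies $\E[\est(u_r)]=u_r$ and $|\est(u_r)|=O(\min\{v,\sqrt v\}/\eps)$.
\end{lemma}
\begin{proof}
We have $|u_r|\le v_0$, so $\lfloor U\rfloor$ increases at step $r$ with probability
$|u_r|/v_0$. It increases at most $\lceil v/v_0\rceil\le M$ times. All coordinates of
$\zeta$ have the same mean, which proves unbiasedness. If $S$ is a sum of $M$ uniform
signs, Khintchine's inequality gives
$\E\zeta_1=\frac{\eps}{10M}\E|S|\ge\eps/(10\sqrt{2M})$. Finally, $M\le3v/v_0$.
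\end{proof}

\begin{lemma}\label{lem:poll}
Fix a family $\mathcal S$ of at most $3nT$ sets of users. With probability at least
$1-\delta/4$ the following holds for every run of $q\le K$ consecutive polls among the
first $(3nT)^3$. If the same set $Y$ answers yes throughout the run, and $\hat w$ is the
mean result, then:
\begin{enumerate}
\item[(i)] $\hat w\le|Y|/n+\gamma/\sqrt q$;
\item[(ii)] $\hat w\ge\sum_{e=1}^r(0.98|X_e|/n-\gamma/\sqrt q)$ for any $r\ge1$ disjoint
sets $X_e\in\mathcal S$ contained in $Y$ whose members have each answered yes at most $K$
times by the end of the run.
\end{enumerate}
\end{lemma}
\begin{proof}
Reveal each stored sign only when it is sent. Given the past, a message has mean $\theta$
if it is a stored sign and mean $0$ otherwise. By Azuma's inequality, $\hat w$ is within
$\gamma/(2\sqrt q)$ of the fraction of messages in the run that are stored signs, except
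with probability $2e^{-n\theta^2\gamma^2/8}=2e^{-\Omega(C_1^2\Lambda)}$. A union bound over
runs gives (i).

Call a user \emph{reliable} if all partial sums of their stored signs have magnitude at most
$10\sqrt K$. Since $K\theta\le\sqrt K/100$, Kolmogorov's inequality shows that each user is
reliable with probability at least $0.98$, independently. By Hoeffding's inequality, each
$X\in\mathcal S$ has at least $0.98|X|-n\gamma/(2\sqrt K)$ reliable members, except with
probability $e^{-\Omega(C_1^2\Lambda)}$. A reliable user sends a stored sign on each of their
first $K$ yes answers. This gives (ii).
\end{proof}

We take $\mathcal S$ to consist of the subgroups, the sets $X_t$ defined in the next proof,
and, for each subgroup and epoch, the members lying in that subgroup's most populated bin.
All of these depend only on the data. We now also fix the randomness of \poll\ so that
Lemma~\ref{lem:poll} holds. The executions analyzed below use at most $T^2+T(n+1)^2$ polls,
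so the lemma covers them. No question depends on an output of \est\ or on any $\tilde w_N$.
Hence the updates and clusters are now fixed, while the levels $h_i$ and the other
randomizers retain their distributions.

\medskip\noindent\textbf{Small Mode.}
We always have $|y_i^t-\mu_i^t|\le3\eta$. The values of $\mu_i$ at consecutive resets of
$y_i$ differ, so $y_i$ moves at most $k$ times. Let $Y_t$ be the set answering yes in epoch
$t$. It is empty unless $t$ is a change, so by Lemma~\ref{lem:poll}(i) there are at most $k$
updates. Call user $i$ \emph{truncated} if the cap $V$ ever alters $z_i^t$.

\begin{lemma}\label{lem:few}
At most $6n\gamma\sqrt Q$ users are truncated.
\end{lemma}
\begin{proof}
We define charges that depend only on the data. All charges start at zero. In epoch $t$, let
$X_t$ consist of the members of $Y_t$ whose charge is at most $k$, and let $\phi_t=|X_t|/n$.
If $\phi_t>0$, put $q_t=\min\{Q,\lceil9\gamma^2/\phi_t^2\rceil\}$ and add $q_t-1$ to the
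charge of each member of $X_t$. The total added is at most
$n\phi_t\min\{Q,9\gamma^2/\phi_t^2\}\le3n\gamma\sqrt Q$, and this happens in at most $k$
epochs. So the set $D$ of users whose final charge exceeds $k$ has $|D|\le3n\gamma\sqrt Q$.

We claim that an epoch with $\phi_t>0$ has at most $q_t$ polls, and that it is an update if
$\phi_t\ge\phi_*:=3\gamma/\sqrt Q$. A member of $X_t$ belonged to $X_r$ in every earlier epoch
$r$ in which they answered yes. By induction they have answered yes at most $2k$ times before
epoch $t$, and so at most $2k+Q\le K$ times by its end. For $q\ge9\gamma^2/\phi_t^2$,
Lemma~\ref{lem:poll}(ii) then gives $\hat w\ge0.98\phi_t-\gamma/\sqrt q>\gamma/\sqrt q$. This
proves the claim.

A \emph{missed jump} of user $i$ is a non-update epoch with $|y_i^t-y_i^{t-1}|>10\eta$. A
truncated user has more than $k'$ missed jumps. At a missed jump we have
$|\mu_i^t-\mu_i^{t-1}|>4\eta$, so all of $i$'s subgroup lies in $Y_t$, and yet $\phi_t<\phi_*$.
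In particular, users outside $D$ have at most $kn\phi_*$ missed jumps in total.

\underline{Case 1}: $Q=\lceil\log T\rceil$ or $Q=k$. Every truncated user has at least $k/Q$
missed jumps. So at most $Qn\phi_*=3n\gamma\sqrt Q$ users outside $D$ are truncated.

\underline{Case 2}: $Q=\lceil36\gamma^2/\lambda^2\rceil$. Then $n\phi_*\le L/2$, so a subgroup
with a missed jump has more than half of its members in $D$. Such subgroups contain at most
$2|D|$ users.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc} in small mode]
Unrolling the recursion for $P^t$ partitions $(f,t]$ into intervals whose lengths are distinct
powers of two. Thus $P^t$ is an average of $n$ independent terms. Each consists of one output of
$\est_1$ and at most one output of $\est_2$, the latter multiplied by $\lfloor\log T\rfloor+1$.
The intervals reported by a user are disjoint and contain no update, so both capacities are
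respected. By Lemma~\ref{lem:est}, user $i$'s term has mean $y_i^f+\sum_{f<r\le t}z_i^r$. This
always lies in $[0,1]$, and it equals $y_i^t$ unless $i$ is truncated. Hoeffding's inequality and
Lemma~\ref{lem:few} now give, with probability $1-\delta/2$ and for all $t$,
\[
|P^t-p^t|\le3\eta+6\gamma\sqrt Q+
O\Bigl(\bigl(\sqrt k+\log T\cdot\min\{V,\sqrt V\}\bigr)\sqrt{\Lambda/(n\eps^2)}\Bigr).
\]
Here $\min\{V,\sqrt V\}\le\sqrt{k'}+10\min\{\eta k,\sqrt{\eta k}\}$ and
$\log T\sqrt{k'}\le\sqrt{kQ}$. Since $\lambda<100\gamma$, we also have
$\sqrt Q=O(\min\{\sqrt k,\sqrt{\log T},\rho/\lambda\})$. This proves the bound. Under
Assumption~\ref{assm}, $\rho\log T\sqrt\eta\le\eta+\rho^2\log^2T\le\eta+\rho$, so the last term is
absorbed.
\end{proof}

\noindent\textbf{Large Mode.}
The following deterministic lemma controls the votes.

\begin{lemma}\label{lem:window}
Let $\mu$ have $r$ constant segments on an interval $P$, and suppose every window in $P$ has score
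at most $5$ on $\mu$. Then $\mu$ varies by at most $52\eta$ on $P$, and at most $C_2r$ windows in
$P$ have score above $1$, where $C_2$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $w^*$ be the largest length of a dyadic interval in $P$. There are at most two such intervals,
and if there are two they are adjacent. Let $\bar\mu$ be the average of $\mu$ on one of them. A
dyadic $J\subseteq P$ of length $w<w^*$ is a half of, or is adjacent to, a dyadic $J'\subseteq P$ of
length $2w$. Hence $|\mu(J)-\mu(J')|\le7.5\eta/\sqrt w$. Summing the geometric series gives
\[
|\mu(J)-\bar\mu|\le26\eta/\sqrt{|J|}\qquad\text{for every dyadic }J\subseteq P.
\]
Taking $|J|=1$ proves the first claim. Every constant segment contains a dyadic interval of at least
a quarter of its length, so $\sum_{t\in P}(\mu^t-\bar\mu)^2\le4\cdot26^2\eta^2r$.

For a window $W=I\cup I'$ with halves of length $w$, let
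$\psi_W=(\mathbf 1_I-\mathbf 1_{I'})/\sqrt{2w}$. Suppose $W'$ has halves of length $w'\le w$. Then
$|\langle\psi_W,\psi_{W'}\rangle|\le\sqrt{w'/w}$, and the inner product vanishes unless the midpoint
of $W'$ is one of the three discontinuities of $\psi_W$. So each window is non-orthogonal to at most
three windows of each length. The absolute row sums of the Gram matrix are therefore at most
$3\sum_{j\in\mathbb Z}2^{-|j|/2}<18$, and
\[
\sum_{W\subseteq P}\langle\psi_W,\mu-\bar\mu\rangle^2\le18\sum_{t\in P}(\mu^t-\bar\mu)^2 .
\]
A window with score above $1$ contributes more than $\eta^2/2$ to the left side.
\end{proof}

\begin{lemma}\label{lem:refine}
As long as no user has answered yes more than $K$ times, the following hold after each call to
\refine. Clusters are nonempty unions of subgroups, and $|\hat p_i^t-F_i|\le8\eta/\lambda$ for every
$i$. Each user lies in at most two tags of each scale, and there are at most $5\cdot2^{-j}/\lambda$
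tags of scale $j$.
\end{lemma}
\begin{proof}
Consider a cluster, which by induction is a union of subgroups. Each subgroup occupies at most two
bins, and these are adjacent. By Lemma~\ref{lem:poll} and $\gamma\le\lambda/100$, its most populated
bin is marked, and no empty bin is marked. All marked bins within $1$ of a given bin are linked. So
each user joins exactly one new cluster, together with their whole subgroup, and every new cluster is
nonempty. There are at most $2/\lambda$ marked bins, which gives the bound on $|\hat p_i^t-F_i|$.

Apply Lemma~\ref{lem:poll} to the subgroups in a new cluster $N$. Its membership poll returns between
$0.9|N|/n$ and $1.1|N|/n$. If $N$ does not inherit the tag, it therefore has at most $0.55$ times the
size of the old cluster, and $|N|\le0.55|N^+|$. The tags containing a user are exactly the successive
tags of that user's cluster, so they form a chain under the parent relation. A tag of scale $j$ has
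size between $2^{j-1}L/1.1$ and $2^jL/0.9$. The ratio of these bounds is less than $0.55^{-2}$, so a
chain has at most two tags of scale $j$. Counting memberships bounds the number of such tags.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc} in large mode]
By Lemma~\ref{lem:data}, the scores of a window on $\hat p_i$ and $\mu_i$ differ by at most $2$. A yes
vote thus requires a window of true score above $1$, and hence a change in $(f,t]$. So there are at
most $k$ updates. A window in $[f,t]$ ending at $t$ with true score above $5$ makes a whole subgroup
vote yes. By Lemma~\ref{lem:poll}(ii) this causes an update, provided nobody has exceeded $K$ yes
answers.

We verify this proviso by induction on $t$. Split $[1,t-1]$ into at most $k$ phases, each starting at
an update. By the induction hypothesis, Lemma~\ref{lem:window} applies to each $\mu_i$ on each phase.
The phases have at most $2k$ constant segments in total. So user $i$ has voted yes at most $2C_2k$
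times in earlier non-update epochs. Votes in earlier updates and in epoch $t$ add at most $k+1$ yes
answers, and \refine\ adds two per update. It suffices to take $C_0\ge2C_2+4$.

Lemma~\ref{lem:window} now gives $|p^t-p^f|\le52\eta$ in every epoch. Also
$|p^f-\frac1n\sum_i\hat p_i^f|\le\eta$. It remains to compare $P^f$ with $\frac1n\sum_i\hat p_i^f$. The
bounds below follow from Hoeffding's inequality and hold for all updates with probability
$1-\delta/2$.

If $k\le1/\lambda$, the difference is $O(\rho)$ by Lemma~\ref{lem:est}. If $k>1/\lambda$, telescoping
along each user's chain of tags gives
\[
\frac1n\sum_iF_i=F([n])+\sum_{N\ne[n]}\bigl(F(N)-F(N^+)\bigr)\frac{|N|}n .
\]
By Lemma~\ref{lem:refine}, the $\tilde w_N$ are independent unbiased estimates of $|N|/n$. Anchors lie
in $[0,1]$, so substituting these estimates causes a squared error of order at most
\[
\Lambda\sum_{j\ge0}\frac{2^{-j}}{\lambda}\cdot\frac1{n\eps_j^2}
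=O\Bigl(\frac{\Lambda}{L\eps^2}\Bigr).
\]
The average residual $\hat p_i^f-F_i$ is estimated to within $(8\eta/\lambda)\cdot O(\rho)=O(\eta)$.
Finally, $k\le1/\lambda$ exactly when $\rho\le\sqrt{\Lambda/(L\eps^2)}$.
\end{proof}

\section{Missing Proofs from Sections~\ref{sec:lower} and~\ref{sec:long}}\label{app:lower}
Fix an $\eps$-locally private protocol, and let $\pi^t$ be its transcript through epoch $t$. Given
inputs $x_1,\dots,x_n$, the probability of $\pi^t$ factors as $f_0(\pi^t)\prod_if_i(\pi^t,x_i)$, where
$f_i$ is the product of the conditional probabilities of user $i$'s messages. Applying
Definition~\ref{def:ldp} to parties that replay $\pi^t$ shows that
$f_i(\pi^t,x)\le e^\eps f_i(\pi^t,x')$.

Let $P_0$ be the law of the transcript when the inputs are drawn independently from a distribution
$\nu$, and define
\[
h_i^t(x)=\frac{f_i(\pi^t,x)}{\E_{x'\sim\nu}f_i(\pi^t,x')}\in[e^{-\eps},e^\eps].
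\]
This depends on $x$ only through epoch $t$. If the inputs are instead drawn independently from
$\nu_1,\dots,\nu_n$, the density of $\pi^t$ with respect to $P_0$ is
$\prod_i\E_{x\sim\nu_i}h_i^t(x)$. In particular, $\prod_{i\in S}h_i^t(x_i)$ is a $P_0$-martingale of mean
one for every set $S$ of users and all $x_i$. Since $-\ln(1+u)\le-u+u^2$ for $u\ge e^{-1}-1$, the law
$P'$ obtained by replacing $\nu$ with $\nu'$ satisfies
\begin{equation}\label{eq:kl}
\KL(P_0\|P')\le\sum_i\E_{P_0}\bigl(\E_{x\sim\nu'}h_i^T(x)-1\bigr)^2 .
\end{equation}

For an interval $J=(t,t']$, write $\Delta_Jh=h^{t'}-h^t$. An \emph{increment on $J$} is a vector in
$\mathbb R^n$ whose $i$th entry is a linear combination of the quantities $\Delta_Jh_i(x)$, with
coefficients determined by $\pi^t$. For an array $v=(v_{ij})$ whose columns are increments on fixed
disjoint intervals, put $M(v)=\prod_{i,j}(1+v_{ij})$. All norms below are Euclidean.

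\begin{lemma}\label{lem:compare}
Let $v,w$ be arrays of increments on the same intervals, with entries in $[-1/8,1/8]$. Then $M(v)P_0$ is
a probability distribution. Under it, each of the following holds with probability at least $1-e^{-z}$:
\[
\text{(i)}\ \ M(v+w)\ge M(v)\,e^{-z-2\|w\|^2},\qquad
\text{(ii)}\ \ \|v\|^2\le6\bigl(\ln M(v)+2z\bigr).
\]
The same is true conditionally on any transcript that precedes the intervals.
\end{lemma}
\begin{proof}
For nonempty $S$, expand $\prod_{i\in S}(h_i^{t'}(x_i)-h_i^t(x_i))$ and apply the martingale property to
each term. Its conditional mean given $\pi^t$ is zero. By multilinearity, every increment $d$ satisfies
$\E_{P_0}[\prod_i(1+d_i)\mid\pi^t]=1$. So $M(v)$, $M(v-w)$, and $M(v/2)$ are positive with mean one. By
Markov's inequality under $M(v)P_0$, each of $M(v-w)$ and $M(v/2)$ is at most $e^zM(v)$ with probability
at least $1-e^{-z}$. The claims now follow from
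\begin{align*}
M(v+w)M(v-w)&=M(v)^2\prod_{i,j}\Bigl(1-\frac{w_{ij}^2}{(1+v_{ij})^2}\Bigr)\ge M(v)^2e^{-2\|w\|^2},\\
M(v/2)^2&=M(v)\prod_{i,j}\Bigl(1+\frac{v_{ij}^2}{4(1+v_{ij})}\Bigr)\ge M(v)e^{\|v\|^2/6}.\qedhere
\end{align*}
\end{proof}

\noindent\textbf{One Block.}
Let $H$ be an integer exceeding a sufficiently large absolute constant, let $1\le B\le H$ be an integer,
and let $B^{3/2}\phi\le1/300$. Each user independently receives a \emph{label}. Each of the labels
$1,\dots,2B$ has probability $\phi$, and label $0$ has the remaining probability. The labels are the
subgroups. In each epoch a label is either \emph{on}, meaning that all its bits are $1$, or \emph{off},
meaning that they are all $0$. Label $0$ is always off. All transcript laws below are averaged over the
users' labels.

A \emph{block} consists of $2^H$ consecutive epochs, which we identify with the leaves $0,\dots,2^H-1$ of
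a binary tree. A \emph{switch} $(g,s)$ turns label $g$ on from epoch $s$ to the end of the block. Labels
are otherwise off. For a leaf $\tau$ and $j\in[H]$, let $J_j(\tau)$ be the left sibling of the depth-$j$
ancestor of $\tau$ if that ancestor is a right child, and let it be empty otherwise. The intervals
$J_1(\tau),\dots,J_H(\tau)$ partition $[0,\tau)$ in order.

Let $\beta=e^{-5003}/8$ and $b=\lceil\beta B/4\rceil$. Given a set $G$ of at least $B$ nonzero labels, we
consider two ways to fill a block.
\begin{itemize}
\item A \emph{probe} makes one switch $(g,s)$, with $g\in G$ and $s$ independent and uniform.
\item An \emph{attack} lists $G$ cyclically from a uniform starting point as $g_1,\dots,g_H$, and picks a
uniform leaf $\tau$ and a uniform subset $A\subseteq[H]$. Suppose that $|A|=b$, and that for $j\in A$ the
labels $g_j$ are distinct and the intervals $J_j(\tau)$ are nonempty. Then it makes the switches
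$(g_j,s_j)$ for $j\in A$, with independent uniform $s_j\in J_j(\tau)$. Otherwise it makes none.
\end{itemize}
A \emph{mistake} is an epoch in which either no label is on and $\tilde p^t\ge b\phi/12$, or $b$ labels
are on and $\tilde p^t<b\phi/12$.

Condition on the switches and the transcript before the block. Let $\iota$ be the mutual information, in
nats, between $s$ and the block's transcript in a probe, given $g$.

\begin{lemma}\label{lem:block}
If $\iota\le H/1800$, then an attack causes a mistake with probability at least $e^{-C_3H}$, where
$C_3\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $x_g$ be the data of label $g$ when the block has no switch, and let $x_{g,s}$ be its data under the
switch $(g,s)$. Take $\nu$ to be the mixture of the $x_g$, and condition $P_0$ on the earlier transcript.
Define $d^t(g,s)\in\mathbb R^n$ by
\[
d_i^t(g,s)=\phi\bigl(h_i^t(x_{g,s})-h_i^t(x_g)\bigr).
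\]
It vanishes for $t<s$. Its entries have magnitude at most $\kappa:=3\phi\eps$, and $B^{3/2}\kappa\le0.01$.
Switches $(g_j,s_j)$ with distinct labels give $\pi^t$ the density
$\prod_i\bigl(1+\sum_jd_i^t(g_j,s_j)\bigr)$. For a node $I$ of the tree, put
\[
\Gamma^t(g,s)=\prod_i\bigl(1+d_i^t(g,s)\bigr),\qquad
Z_g(I)=\frac1{|I|}\sum_{s\in I}\Gamma^{\max I}(g,s).
\]
Given any partition of an interval that contains $s$ and ends at $t$, telescoping writes
\begin{equation}\label{eq:tele}
\Gamma^t(g,s)=M(v),\qquad v_{iJ}=\Delta_Jd_i(g,s)\big/\bigl(1+d_i^{\min J-1}(g,s)\bigr).
\end{equation}
Call a tuple $(g,j,s,\tau,\pi^{\tau-1})$ with $s\in J_j=J_j(\tau)$ \emph{good} if
\begin{enumerate}
\item[(G1)] $1/2\le Z_g(J_j)\le2$,
\item[(G2)] $\|\Delta_{J_j}d(g,s)\|^2\le20H$, and
\item[(G3)] $\sum_{r\ge1}r^2\|\Delta_{J_{j+r}}d(g,s)\|^2\le2400$, where empty intervals contribute zero.
\end{enumerate}

\underline{Step 1}: Good tuples are common in a probe. In Experiment I, run a probe and pick $j\in[H]$
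uniformly. If the depth-$j$ ancestor $I$ of $s$ is a left child, pick $\tau$ uniformly in its sibling, so
that $I=J_j(\tau)$. Call an ancestor of $s$ \emph{quiet} if it is a left child and its value of $Z_g$ lies
in $[1/2,2]$.

Fix $g$ and the first $j-1$ bits of $s$, and let $I$ be the left child of the node they specify. The
transcript through $\max I$ has law $Z_g(I)P_0$ or $P_0$, according to bit $j$. Let $\xi$ be the total
variation distance between these laws. By Pinsker's inequality, the transcript has information at least
$\xi^2/2$ about bit $j$. The chain rule gives $\E\xi^2\le2\iota/H$, so $\E\xi\le1/30$. Writing $Z=Z_g(I)$,
we also have
\[
\E_{P_0}\bigl[Z\,\mathbf 1\{Z\notin[\tfrac12,2]\}\bigr]\le2\E_{P_0}(Z-1)_++\E_{P_0}(1-Z)_+=3\xi .
\]
So the depth-$j$ ancestor is quiet with probability at least $\frac12\cdot0.9=0.45$.

Next fix $g$ and $s$. For each non-root ancestor $I_0$ of $s$, consider $H+1$ partitions of $I_0$ into
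intervals. The first is trivial. For $r\in[H]$, take the right siblings of those ancestors of $s$ that are
left children strictly inside $I_0$. These siblings are disjoint. Take all nodes $r$ levels below them, and
complete this collection to a partition. Apply Lemma~\ref{lem:compare}(ii) with $z=H$ to~\eqref{eq:tele}
for each partition. If $I_0$ is quiet, then $\Gamma^{\max I_0}(g,s)\le2|I_0|\le2^H$. So, except with
probability $H(H+1)e^{-H}$, all these partitions of all quiet ancestors satisfy
\[
\sum_J\|\Delta_Jd(g,s)\|^2\le(1+\kappa)^2\cdot18H\le20H .
\]
On this event (G2) holds for every quiet ancestor. Now let $I_0$ be the largest quiet ancestor. For any other
quiet ancestor, say at depth $j$, the interval $J_{j+r}(\tau)$ equals a given node $r$ levels below its
sibling with probability at most $2^{-r}$. The expectation over $\tau$ of the left side of (G3), summed over
these ancestors, is therefore at most $20H\sum_rr^22^{-r}\le120H$. By Markov's inequality, the probability
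that $j$ selects one of them and (G3) fails is at most $0.05$. Altogether Experiment I gives a good tuple
with probability at least $0.45-1/H-H(H+1)e^{-H}-0.05\ge0.3$.

\underline{Step 2}: Good tuples are common when there is no switch. In Experiment II, draw $\pi\sim P_0$,
and draw $\tau,g_1,\dots,g_H$ as in an attack. For each nonempty $J_j$, independently choose $s_j\in J_j$
with probability
\[
\Gamma^{\max J_j}(g_j,s_j)\big/\bigl(|J_j|\,Z_{g_j}(J_j)\bigr).
\]
With $j$ uniform, this produces a tuple $(g_j,j,s_j,\tau,\pi^{\tau-1})$ whenever $J_j$ is nonempty. The
probability of a given tuple in Experiment II, divided by its probability in Experiment I, is
\begin{equation}\label{eq:ratio}
\Gamma^{\max J_j}(g,s)\big/\bigl(Z_g(J_j)\,\Gamma^{\tau-1}(g,s)\bigr).
\end{equation}
Fix $g,j,s,\tau$, and write $\Gamma^{\tau-1}=M(v)$ using~\eqref{eq:tele} on $J_j,\dots,J_H$. Let $w=0$ on
$J_j$ and $w=-v$ on the later intervals, so that $M(v+w)=\Gamma^{\max J_j}$. Condition (G3) gives
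$\|w\|^2\le2500$. Apply Lemma~\ref{lem:compare}(i) with $z=3$. Outside an event of probability
$e^{-3}<0.05$ in Experiment I, the ratio~\eqref{eq:ratio} is at least $e^{-5003}/2$ on good tuples. So
Experiment II gives a good tuple with probability at least $\beta$.

It follows that, with probability at least $\beta/2$, at least $\beta H/2$ depths are good in Experiment II.
Each label occurs at most $2H/B$ times among the $g_j$, so $b$ of these depths have distinct labels. Hence
there is a fixed set $A$ of size $b$ for which the event
\[
\mathcal E=\{\text{all depths in $A$ are good, and their labels are distinct}\}
\]
has probability at least $\beta2^{-H-1}$.

\underline{Step 3}: The switches can be combined. Fix $\tau$, the labels, and $(s_j)_{j\in A}$, and write
$d_j=d(g_j,s_j)$. For every nonempty $J_j$ define
\[
v_j=\begin{cases}\Delta_{J_j}d_j&j\in A,\\0&j\notin A,\end{cases}\qquad
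u_j=\sum_{e\in A,\,e<j}\Delta_{J_j}d_e,\qquad
U_j=\sum_{e\in A,\,e<j}d_e^{\min J_j-1},\qquad
w_j=\frac{u_j-U_jv_j}{1+U_j},
\]
with entrywise operations. Then $v$ and $w$ are arrays of increments with entries in $[-1/8,1/8]$, and
$M(v)=\prod_{j\in A}\Gamma^{\max J_j}(g_j,s_j)$. Since
\[
1+v_j+w_j=(1+U_j+u_j+v_j)/(1+U_j),
\]
the product $M(v+w)$ telescopes to the density of $\pi^{\tau-1}$ when all $b$ switches are made. On
$\mathcal E$, Cauchy--Schwarz with $\sum_rr^{-2}\le2$, together with (G3) and (G2), gives
\begin{align*}
\sum_j\|u_j\|^2&\le2\sum_{e\in A}\sum_{j>e}(j-e)^2\|\Delta_{J_j}d_e\|^2\le4800H,\\
\sum_j\|U_jv_j\|^2&\le(B\kappa)^2\cdot20BH\le H.
\end{align*}
Thus $\|w\|^2\le10^4H$ on $\mathcal E$.

Take as reference measure the one in which $\tau$, the cyclic starting point, and $(s_j)_{j\in A}$ are
uniform and $\pi\sim P_0$. On $\mathcal E$, Experiment II has density
$M(v)/\prod_{j\in A}Z_{g_j}(J_j)\le2^HM(v)$. So the part of $\mathcal E$ on which
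Lemma~\ref{lem:compare}(i) fails with $z=3H$ has probability at most $2^He^{-3H}\le\beta2^{-H-2}$. The rest,
$\mathcal E'$, has probability at least $\beta2^{-H-2}$, and on it Experiment II has density at most
$e^{O(H)}M(v+w)$.

One of the events $\{\tilde p^{\tau-1}\ge b\phi/12\}$ and $\{\tilde p^{\tau-1}<b\phi/12\}$ contains half of
the mass of $\mathcal E'$. In the first case, a block with no switch has a mistake with probability at least
$\beta2^{-H-3}$, because $\pi\sim P_0$ in Experiment II. In the second case, the density bound shows that an
attack using $A$ causes a mistake with probability $e^{-O(H)}$. An attack picks each of $\emptyset$ and $A$
with probability $2^{-H}$, which completes the proof.
\end{proof}

\noindent\textbf{Many Blocks.}
We now use privacy to show that the hypothesis of Lemma~\ref{lem:block} often holds.

\begin{lemma}\label{lem:many}
Let $R\ge1$ be an integer with $RB2^H\le T$, and let $\phi=\sqrt{RH/n}/(600\eps)$. Suppose that
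$B^{3/2}\phi\le1/300$ and $n\phi\ge\max\{6L,25\ln(6B)\}$. Then there is an instance with deterministic bits,
subgroups of size at least $L$, at most $3RB$ changes, and at most $2R$ flips per user, on which the error is
at least $\beta B\phi/48$ with probability at least $\min\{1/16,\ Re^{-C_3H}/32\}$.
\end{lemma}
\begin{proof}
Use $R$ \emph{sweeps} of $B$ blocks each, and leave all labels off afterwards. A block is \emph{open} if no
earlier block in its sweep was an attack. An open block is an attack with probability $1/(2B)$ and a probe
otherwise, with $G$ the set of nonzero labels not yet used in the sweep. Other blocks have no switch. These
choices do not depend on the transcript. A sweep causes at most $3B-1$ changes and switches each label at most
once, which gives the stated counts. Each block is open with probability at least $1/2$.

Let $\Sigma$ record all of the adversary's choices except the probe times. Let $S$ be the list of probe times,
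and let $S_g$ be those of label $g$. Given $\Sigma$, the probe times are independent. An open block is a probe
with probability at least $1/2$, and the protocol is online, so the chain rule gives
\[
\frac12\,\E\sum_{\text{open blocks}}\iota\ \le\ I(S;\pi^T\mid\Sigma)\ \le\
\sum_{g=1}^{2B}I\bigl(S_g;\pi^T\mid\Sigma,(S_{g'})_{g'\ne g}\bigr)\ \le\ 2Bn\kappa^2 .
\]
For the last step, \eqref{eq:kl} shows that altering the data of one label changes the law of the transcript by
at most $n\kappa^2$ in KL divergence. Since $n\kappa^2=RH/40000$, the expected number of open blocks with
$\iota>H/1800$ is at most $RB/4$. So in expectation at least $RB/4$ blocks are open and satisfy the hypothesis of
Lemma~\ref{lem:block}.

Let $p$ be the probability of a mistake in some block. Whether a block is open, its value of $\iota$, and whether
a mistake has already occurred are all determined by the past. Summing over the block of the first mistake gives
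\[
p\ge\frac{e^{-C_3H}}{2B}\Bigl(\frac{RB}4-RBp\Bigr),\qquad\text{so}\qquad
p\ge\min\Bigl\{\frac18,\ \frac{Re^{-C_3H}}{16}\Bigr\}.
\]

Finally, condition on all switches and the whole transcript. By the factorization, the users' labels remain
independent, and each label has probability at least $\phi/e$ for each user. By a Chernoff bound, with probability
at least $1/2$ every label has at least $n\phi/6\ge L$ users. In that case a mistake is an error of at least
$b\phi/12$. Averaging over labels and switches gives the required fixed instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Implicit constants may depend on $a$. For a small constant $c'>0$, set
\[
H=\Bigl\lfloor\frac{a\ln T}{2C_3}\Bigr\rfloor,\qquad
B=\min\bigl\{\lfloor k/3\rfloor,\ H,\ \lfloor c'\rho_0^2/\lambda^2\rfloor\bigr\},\qquad
R=\Bigl\lfloor\frac k{3B}\Bigr\rfloor .
\]
If $c\le\sqrt{c'}$, then $B\ge1$. We have $R\ge k/(6B)$ and $\phi=\Theta(\rho_0/\sqrt B)$, so $n\phi\ge6L$ when
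$c'$ is small enough. The other hypotheses of Lemma~\ref{lem:many} hold for large $T$, because
\[
RB2^H\le kT^{a/2},\qquad B^{3/2}\phi=O(H\rho_0)=O(1/\log T),\qquad n\phi\ge\sqrt n/600\ge\log^2T/600 .
\]
The failure probability is at least $\min\{1/16,\ kT^{-a/2}/(192H)\}>\delta$. Hence
$\alpha\ge\beta B\phi/48=\Omega(\rho_0\sqrt B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Use Lemma~\ref{lem:many} with the same $H$, and with $B=H$, $R=\lfloor k/2\rfloor$, and $L=\ell=1$. Each user flips
at most $k$ times. Now $\phi=\Theta(\rho_0)$, so $B^{3/2}\phi=O(1/\sqrt{\log T})$, and $RB2^H\le kHT^{a/2}\le T$. The
remaining checks are as above. The error is $\Omega(\rho_0\log T)$ with probability greater than $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $\omega=10^{-4}$ and $\delta'=T^{-a}$. Let $D$ be the largest power of two that is at most
$\min\{k+1,\omega/(8\lambda)\}$. For small $c$ we have $D\ge2$. Let $(\chi_{gt})$, for $g\in[D]$ and $t\in[D-1]$, be
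the Sylvester--Hadamard matrix with its constant column removed. Label $g$ has data $x_g$, whose bits equal
$(1+\chi_{gt})/2$ in epoch $t<D$ and do not change afterwards. Label $0$ has only zeros. Set
\[
\xi^2=\frac{(D-1)\ln(1/\delta')}{8n\eps^2},\qquad\text{so that }\xi\le\rho_0\le\omega/2 .
\]
Give each nonzero label probability $\omega/D$ under $P_0$, and probability $(\omega+\xi\chi_{gt})/D$ under $P_t$.
By Bessel's inequality,
\[
\sum_t\Bigl(\frac1D\sum_g\chi_{gt}\bigl(h_i^T(x_g)-1\bigr)\Bigr)^2\le(e^\eps-1)^2\le4\eps^2 .
\]
By~\eqref{eq:kl}, some $t$ has $\KL(P_0\|P_t)\le\frac12\ln(1/\delta')$. The Bretagnolle--Huber inequality~\cite{Ts}
says that the two error probabilities of any test sum to at least $\frac12e^{-\KL}$, which here is at least
$\frac12\sqrt{\delta'}$.

Under these two laws $np^t$ is binomial, with success probability $\omega/2$ and $(\omega+\xi)/2$ respectively. By
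a Chernoff bound, $p^t$ is within $\xi/8$ of its mean except with probability
$2e^{-n\xi^2/(192\omega)}\le2\delta'$. Every label has at least $L$ users except with probability
$(D+1)e^{-n\omega/(16D)}\le\delta'$, since $n/D\ge\frac12\ln T\log^4T$. If $\alpha<\xi/8$, comparing $\tilde p^t$
with $\omega/2+\xi/4$ is therefore a test whose errors sum to at most $8\delta'$. This is impossible for large $T$.
So $\alpha\ge\xi/8$, and $D-1=\Omega(\min\{k,n/L\})$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Use one subgroup, and let $\nu$ make all bits uniform. Put $\xi=\min\{1/2,\sqrt{a\ln T/(8\ell)}\}$. Let $\nu_t$ raise
the mean to $1/2+\xi$ in epoch $t$ only, which makes at most three changes, and let $P_t$ be the resulting law. The
functions $d\nu_t/d\nu-1$ are orthogonal in $L^2(\nu)$, with squared norm $(1+4\xi^2)^\ell-1\le T^{a/2}$. Bessel's
inequality gives
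\[
\sum_t\bigl(\E_{x\sim\nu_t}h_i^T(x)-1\bigr)^2\le4\eps^2T^{a/2}.
\]
By~\eqref{eq:kl}, some $t$ has $\KL(P_0\|P_t)\le4n\eps^2T^{a/2-1}\le4T^{-a/2}$. If $\alpha<\xi/2$, then $\tilde p^t$
distinguishes these laws with both error probabilities at most $1/20$. For large $T$ this contradicts Pinsker's
inequality.
\end{proof}

\end{document}
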